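\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,palatino,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}

\title{Tight Bounds for Online Epsilon Nets of Axis-aligned Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-net of a set of $n$ points meets every range that holds at least $\eps n$ of them. In the online problem the ranges arrive one by one, chosen points are kept forever, and the cost is compared with the best net for the ranges that arrived. Bhore, Dey and Singh gave an $O(\log^3\frac1\eps)$ bound for axis-aligned boxes in $\IR^3$, for a restricted range of $\eps$ and relative to the worst-case size of a net.

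We determine the competitive ratio relative to the optimum of the instance. For boxes in $\IR^3$ and $1/\eps\le n\le\eps^{-O(1)}$, the optimal randomized ratio is $\Theta(\log\frac1\eps\log\log\frac1\eps)$. In particular, online hitting set for boxes in $\IR^3$ has randomized ratio $\Theta(\log n\log\log n)$. The lower bound holds even with unlimited computation.

Next, we settle the problem for unrestricted $n$ in every fixed dimension. The optimal ratio is then $\Theta(\frac1\eps)$ for $d\in\{2,3\}$ and $\Theta(\frac1\eps\log\frac1\eps)$ for $d\ge4$, for both deterministic and randomized algorithms.
\end{abstract}

\section{Introduction}

Let $\X$ be a set of $n$ points. Call a range \emph{$\eps$-heavy} if it contains at least $\eps n$ of them. Haussler and Welzl~\cite{HW} proved that, in bounded VC-dimension, all heavy ranges can be hit by $O(\frac1\eps\log\frac1\eps)$ points of $\X$. Such a set is an \emph{$\eps$-net}. For axis-aligned boxes the worst-case size of a net is known. It is $\Theta(\frac1\eps\log\log\frac1\eps)$ in dimensions two and three, and $\Theta(\frac1\eps\log\frac1\eps)$ in each higher dimension~\cite{AES,PT}.

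Bhore, Dey and Singh~\cite{BDS} introduced the \emph{online $\eps$-net} problem. The algorithm knows $\X$, receives ranges one at a time, and must hit each heavy range on arrival by irrevocably selecting points of $\X$. The case $\eps=1/n$ is the \emph{online hitting set} problem. They obtained the optimal competitive ratio $\Theta(\log\frac1\eps)$ for intervals. For rectangles and for boxes in $\IR^3$ they stated the bounds $O(\log\frac1\eps)$ and $O(\log^3\frac1\eps)$, assuming $\eps>1/C$ for a large constant $C$. These two bounds divide the size of the online net by the worst-case size of an offline net, so, as those authors point out, they are not instance-optimal. They left open tight bounds, arbitrary $\eps$, and dimensions $d\ge4$.

\subsection{Related Work}

\paragraph{Online hitting set.}
The algorithm of Alon et al.~\cite{AAABN} is $O(\log n\log m)$-competitive for $m$ possible ranges. For boxes in fixed dimension this is $O(\log^2n)$. Doron-Arad and Naor~\cite{DN} and Levin~\cite{Levin} recently proved unconditional randomized lower bounds for abstract set systems.

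\paragraph{Geometric ranges.}
The ratio is $\Theta(\log n)$ for intervals, half-planes and unit disks~\cite{ES}, for squares~\cite{DST}, and, with randomization, for arbitrary disks~\cite{ZCZ}. Bhore, Gupta and Kumar~\cite{BGK} proposed to round a fractional solution by copying points and using shallow-cell complexity. Their paper is reported in~\cite{ZCZ} to have been retracted. We use the idea of copying points, but none of its results. Hathcock et al.~\cite{HSUZ} round online with an $O(\log\log n)$ loss for bottomless rectangles, which is the result closest to our Theorem~\ref{thm:upper}. For boxes in $\IR^3$, the best previous bounds in terms of $n$ that we know of are $\Omega(\log n)$ and $O(\log^2n)$.

\subsection{Our Contributions}

\paragraph{Boxes in $\IR^3$.}
We give a randomized $O(\log n\log\log n)$-competitive algorithm for every $\eps$ (Theorem~\ref{thm:upper}). Our main result is a lower bound of $\Omega(\log\frac1\eps\log\log\frac1\eps)$ for every $n\ge1/\eps$ (Theorem~\ref{thm:lower}). The two match whenever $n$ is polynomial in $1/\eps$. Thus the $\log\log$ factor of offline nets is paid on top of the logarithmic online loss, even against the integral optimum.

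\paragraph{Point sets of arbitrary size.}
Some restriction on $n$ is necessary for a polylogarithmic ratio. Without one, the ratio is $\Omega(1/\eps)$ already for rectangles, so the bounds of~\cite{BDS} cannot hold for all $\eps$ and $n$ against the instance optimum. Theorem~\ref{thm:alln} gives the exact order in every fixed dimension.

\begin{center}
\begin{tabular}{lll}
\toprule
Dimension & Number of points & Optimal randomized ratio\\
\midrule
$d=3$ & $1/\eps\le n\le\eps^{-O(1)}$ & $\Theta(\log\frac1\eps\log\log\frac1\eps)$\\[2pt]
$d=2,3$ & unrestricted & $\Theta(\frac1\eps)$\\[2pt]
$d\ge4$ & unrestricted & $\Theta(\frac1\eps\log\frac1\eps)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Notation and Preliminaries}

We write $[m]=\{1,\dots,m\}$, and $\log$ is binary. Boxes are closed and axis-aligned, and $n=|\X|\ge2$. Boxes that are not heavy are ignored, and the others are called \emph{requests}. An algorithm selects nothing before the first request. Let $\OPT$ be the least number of points of $\X$ that hit all requests. An algorithm is \emph{$\rho$-competitive} if, on every request sequence fixed in advance, it selects at most $\rho\cdot\OPT$ points in expectation. For lower bounds we use Yao's principle: we fix $\X$ and run a deterministic algorithm on a random sequence.

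\paragraph{Octants.}
An \emph{octant} is a product of three closed half-lines, each pointing in either direction.

\begin{lemma}\label{lem:oct}
Let $F$ be a multiset of $m$ points in $\IR^3$.
\begin{enumerate}
\item[(a)] For $Q\ge1$, octants cut out $O(mQ^2)$ distinct nonempty subsets of $F$ of size at most $Q$.
\item[(b)] For $u>0$, some $O(m/u)$ points of $F$ hit all octants containing at least $u$ points of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both statements hold for half-spaces in $\IR^3$, by~\cite{CS} and~\cite{MSW,Mat} respectively. We reduce to that case as in~\cite[Lemma~2.3]{PT}, treating the eight orientations separately. Replace the coordinates of each point by their ranks $r_1,r_2,r_3$, breaking ties arbitrarily, and map the point to $(4^{r_1},4^{r_2},4^{r_3})$. For integers $b_i$, we have $r_i\le b_i$ for all $i$ if and only if $\sum_i4^{r_i-b_i}<7/2$. This is a half-space condition, and it survives a small perturbation to general position.
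\end{proof}

\paragraph{Dyadic boxes.}
For the upper bounds in $\IR^3$, replace the coordinates of $\X$ by distinct ranks $0,\dots,n-1$. Every subset cut out by a box is still cut out by a box. We use the dyadic intervals of $\{0,\dots,2^{\lceil\log n\rceil}-1\}$, and call a product of three of them a \emph{dyadic box}. Each point lies in $O(\log^3n)$ dyadic boxes.

Shrink a request $R$ to the bounding box of $R\cap\X$. Let $J(R)$ be the smallest dyadic box containing $R$ whose sides each have at least two elements. Halving its sides gives eight dyadic boxes, the \emph{cells} of $R$. A side of $R$ meets the lower half in a suffix and the upper half in a prefix. Hence \emph{inside each of its cells, $R$ coincides with an octant}. This is the range-tree decomposition of~\cite{AES}.

\paragraph{Halving.}
The next lemma is a standard form of the nested-interval adversary of~\cite{ES}; see also~\cite[Lemma~4.1]{Levin}.

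\begin{lemma}\label{lem:half}
Suppose a random input consists of $T$ phases, each with a set of \emph{live} points, and these sets are nested and decreasing. Suppose that, given the requests and live sets of all earlier phases, each previously live point stays live with probability at most $1/2$. Let $L_\tau$ be the number of selected live points at the end of phase $\tau$. Then a deterministic algorithm has expected cost at least $\frac12\sum_\tau\E L_\tau$.
\end{lemma}
\begin{proof}
Put $L_0=0$. The expected number of points selected in phase $\tau$ is at least $\E L_\tau-\frac12\E L_{\tau-1}$. Sum over $\tau$.
\end{proof}

\section{Online $\eps$-net for Axis-aligned Boxes in $\IR^3$}

Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:lower} gives the matching lower bound.

\subsection{A Randomized Algorithm}\label{sec:upper}

\paragraph{Construction of a random sample.}
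The routine $\textsc{Sample}(\alpha)$ is the usual weight doubling with randomized rounding (cf.~\cite{AAABN}). Every $p\in\X$ has a weight $w(p)$, initially $1/n$, and an independent Poisson process of rate $\alpha$ on $[0,\infty)$. On a request $R$, double all weights in $R$ until $w(R)\ge1$. Then select every $p$ whose process has an arrival in $[0,w(p)]$.

All weights stay below $2$. Each doubling adds less than $1$ to the total weight and doubles the weight of a point of a fixed optimal solution. So the final total weight $W$, which is not random, satisfies
\begin{equation}\label{eq:W}
1\le W\le1+\OPT\cdot\log(2n).
\end{equation}
The routine selects at most $\alpha W$ points in expectation. It \emph{misses} a request if none of its points lies in the request right after processing it. This has probability at most $e^{-\alpha}$.

\paragraph{Online algorithm \textsc{Algo-Box}.}
Put $\beta=64\ln n$ and $\alpha=\min\{\beta,288\ln\beta\}$. Skip any request that contains the same points as an earlier one, so that at most $n^6$ requests remain. Give each of them to $\textsc{Sample}(\alpha)$. Give those that it misses to an independent copy of $\textsc{Sample}(\beta)$, which has its own weights. If that copy also misses, select any point of $\X$ in the request.

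\begin{theorem}\label{thm:upper}
For online $\eps$-net of boxes in $\IR^3$ and every $\eps\in(0,1]$, \textsc{Algo-Box} has competitive ratio $O(\log n\log\log n)$.
\end{theorem}
\begin{proof}
Let $k'$ be the size of a smallest hitting set for the requests missed by $\textsc{Sample}(\alpha)$. Given these requests, the rest of the algorithm costs nothing if $k'=0$. Otherwise its expected cost is at most $\beta(1+k'\log(2n))+n^6e^{-\beta}=O(\beta^2k')$. We show that
\begin{equation}\label{eq:missed}
\E k'=O(W/\beta^2).
\end{equation}
The total expected cost is then $O(\alpha W)$, and the theorem follows from~\eqref{eq:W}.

Generate the processes of the first routine by taking processes of rate $\beta$ and \emph{keeping} each arrival independently with probability $\alpha/\beta$. Let $w_t$ be the weights after the $t$th request $R_t$. Let $F_t$ consist of all rate-$\beta$ arrivals in $[0,w_t(p)]$, over all $p$, each regarded as a copy of its point $p$. These multisets increase with $t$. The last one, $F$, has $\E|F|=\beta W$. Put $Q=\beta^4$, and split the missed requests into three classes.

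\emph{Class 1: $|F_t\cap R_t|<\beta/2$.} This count is Poisson with mean at least $\beta$, so the event has probability at most $e^{-\beta/8}=n^{-8}$. One point for each such request costs at most $n^{-2}=O(W/\beta^2)$ in expectation.

\emph{Class 2: $|F\cap R_t|>Q$.} If the class is nonempty, then $|F|>Q$. A sample of $\lceil\beta|F|/Q\rceil\le2\beta|F|/Q$ uniform elements of $F$ avoids any one such request with probability at most $e^{-\beta}<n^{-6}$. So some set of this size hits the whole class. Its expected size is at most $2W/\beta^2$.

\emph{Class 3: the remaining requests.} Let $\mathcal K$ be the family of all sets $F_t\cap C\cap O$, where $t$ is any time, $C$ is a dyadic box and $O$ is an octant, such that
\[
|F_t\cap C\cap O|\ge\beta/16\qquad\text{and}\qquad|F\cap C\cap O|\le Q.
\]
Each request of Class~3 contains, in one of its eight cells, a member of $\mathcal K$ with no kept arrival. For fixed $C$, Lemma~\ref{lem:oct}(a) allows $O(|F\cap C|Q^2)$ sets $F\cap C\cap O$. Each has at most $Q$ distinct nonempty intersections with the nested sets $F_t$. Thus $|\mathcal K|=O(|F|\beta^3Q^3)=O(|F|\beta^{15})$.

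The family $\mathcal K$ does not depend on which arrivals are kept. A given member has no kept arrival with probability at most $(1-\alpha/\beta)^{\beta/16}\le\beta^{-18}$. One point from each such member hits all of Class~3, at expected cost $O(W/\beta^2)$. This proves~\eqref{eq:missed}.
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

The input will have $\Theta(\log\frac1\eps)$ phases and a hidden solution of size $k$. Each phase reveals a vector $\delta\in\mathbb F_2^\kappa$ bit by bit, where $\kappa=\Theta(\log\log\frac1\eps)$. Its requests imitate the affine hyperplanes that separate $c$ from $c+\delta$. The two points $c$ and $c+\delta$ hit all these hyperplanes, but an online algorithm needs $\Omega(\kappa)$ points. This is an online form of the classical $\mathbb F_2$ integrality gap for set cover. It will force $\Omega(\kappa k)$ selected live points in every phase.

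The difficulty is to realize all phases by boxes while multiplying the number of points by only a constant per phase, on average. We build a labelled gadget that represents hyperplanes, and then let different groups of phases share one set of polynomial addresses. The level-by-level union bound in Lemma~\ref{lem:gadget} follows~\cite{CPST,PT}. Expanding a polynomial about several points is the device behind digital nets such as Faure's~\cite{Faure}. Using opposite corners of a rectangle to make two independent choices is also familiar; see, e.g.,~\cite{CG}.

\paragraph{Construction of the gadget.}
Fix an integer $\kappa\ge1$ and put
\[
\Gamma=\mathbb F_2^\kappa,\qquad q=2^\kappa,\qquad B=2^{22}q^4,\qquad\lambda=Bq^2.
\]
Elements of $\Gamma$ are \emph{labels}, and elements of the group $\Psi=\Gamma\times\mathbb F_2$ are \emph{types}. For a type $\theta=(h,b)$, let $A_\theta=\{c\in\Gamma:\langle h,c\rangle=b\}$. Each label lies in $A_\theta$ for exactly $q$ of the $2q$ types.

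Let $Y$ be the set of all tuples
\[
p=\bigl(c,\,c',\,(\eta_j,\gamma_j,s_j)_{j\in[\lambda]}\bigr),\qquad c,c',\gamma_j\in\Gamma,\quad\eta_j\in\Psi,\quad s_j\in[B].
\]
The label of $p$ is $\ell(p)=c$. Note that $\log|Y|=2\kappa+\lambda(6\kappa+23)\le\lambda^2$. Put $u_1(p)=0$, and $u_j(p)=\gamma_{j-1}+c$ for $j\ge2$. For $j=1,\dots,\lambda$ in turn we shall assign a type $\theta_j(p)$ to each $p$, and we write
\[
x_j(p)=\bigl(u_j(p),\,\theta_j(p)+\eta_j\bigr),\qquad y_j(p)=(\eta_j,\gamma_j).
\]
A \emph{bin of level $j$} is the set of all $p$ with prescribed values of
\[
x_1,\dots,x_{j-1},\quad u_j,\quad y_j,\dots,y_\lambda,\quad s_1,\dots,s_\lambda,
\]
where any values with $u_1=0$ are allowed. We maintain that \emph{every bin has exactly $q$ elements of each label}. Given this at level $j$, define $\theta_j$ by choosing, for each bin and each label $c$, a bijection from these $q$ elements to the $q$ types $\theta$ with $c\in A_\theta$.

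The invariant holds at level $1$, where only $c$ and $c'$ are free. Consider a bin of level $j+1$ and a label $c$. The value $u_{j+1}$ determines $\gamma_j$. Each choice of $\eta_j$ then determines a bin of level $j$ and, through $x_j$, a type $\theta$. This choice contributes one element if $c\in A_\theta$, and none otherwise. As $\eta_j$ runs through $\Psi$, so does $\theta$. Hence there are $q$ elements in total.

The \emph{piece of type $\theta$} in a bin of level $j$ consists of its elements with $\theta_j=\theta$. Thus a piece is specified by the values of $x_1,\dots,x_j$, $y_j,\dots,y_\lambda$ and $s_1,\dots,s_\lambda$. Pieces have two properties.
\begin{enumerate}
\item[(P1)] A piece of type $\theta$ consists of exactly one element of each label in $A_\theta$.
\item[(P2)] For $j\ge2$, an element is determined by its pieces of levels $j-1$ and $j$.
\end{enumerate}
Property (P1) holds by construction. For (P2), the two pieces determine $\gamma_{j-1}$ and $\gamma_{j-1}+c$, hence $c$, and (P1) applies.

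A \emph{block} of level $j$ is a group of $B$ bins of level $j$ that differ only in $s_j$. Each level has $|Y|/(Bq^2)$ blocks, so there are $|Y|$ blocks in all.

For $H\subseteq Y$ and a bin $D$, let $\mu(H,D)=|H\cap D|/q$. Let $\Lambda(H,D)$ be the set of labels carried by more than $q/2$ elements of $H\cap D$. Clearly
\begin{equation}\label{eq:list}
|\Lambda(H,D)|\le2\mu(H,D).
\end{equation}
Call $D$ \emph{$\theta$-sparse} for $H$ if $\mu(H,D)\le\kappa$ and $\Lambda(H,D)\cap A_\theta=\emptyset$. Call a block \emph{bad} for $H$ if, for some $\theta$, at least $B/(2^{10}q)$ of its bins are $\theta$-sparse and yet $H$ meets all $B$ of its pieces of type $\theta$.

\begin{lemma}\label{lem:gadget}
The bijections can be chosen so that, for every $H\subseteq Y$, at most a $2^{-9}$ fraction of all blocks are bad for $H$.
\end{lemma}
\begin{proof}
Choose the bijections uniformly and independently, level by level. Fix $H$ and condition on the levels before $j$. This determines the bins of level $j$ and which of them are $\theta$-sparse.

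In a $\theta$-sparse bin, let $\phi_c$ be the fraction of the elements of label $c$ that lie in $H$. Then $\phi_c\le1/2$ for $c\in A_\theta$, and $\sum_c\phi_c\le\kappa$. So the piece of type $\theta$ avoids $H$ with probability
\[
\prod_{c\in A_\theta}(1-\phi_c)\ge\prod_{c\in A_\theta}4^{-\phi_c}\ge q^{-2}.
\]
Different bins are independent, and $B/(2^{10}q)=2^{12}q^3$. Hence the blocks of level $j$ are bad independently, each with probability at most $2q\exp(-2^{12}q)\le2^{-2048}$.

Name the blocks by their levels and prescribed values. By successive conditioning, a given set of at least $2^{-9}|Y|$ blocks is entirely bad with probability at most $2^{-4|Y|}$. There are at most $2^{|Y|}$ such sets and $2^{|Y|}$ choices of $H$, so a union bound completes the proof.
\end{proof}

Fix such a choice of bijections.

\paragraph{Construction of the point set.}
Let $\Delta\ge\lambda^2$ be an integer, and put $N=2^{\Delta+1}$ and $T=\lambda\Delta$. The \emph{phases} are the $T$ pairs $(g,i)$ with $g\in[\lambda]$ and $0\le i<\Delta$, in lexicographic order. An \emph{address} is a polynomial of degree at most $2\lambda$ over $\mathbb Z/N\mathbb Z$. We expand it in two ways,
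\[
a=\sum_{e=0}^{2\lambda}a_et^e=\sum_{e=0}^{2\lambda}\hat a_e(1+t)^e,
\]
and represent the coefficients by integers in $\{0,\dots,N-1\}$. The set $\X_0$ consists of all tuples
\[
(a,\ p_1,\dots,p_\lambda,\ \zeta_1,\dots,\zeta_\lambda,\ z),
\]
where $a$ is an address, $p_g\in Y$, $\zeta_g\in\Gamma$, and $z$ has one bit $z_{g,i}$ for each phase. Therefore
\begin{equation}\label{eq:size}
\log|\X_0|=(2\lambda+1)(\Delta+1)+\lambda\log|Y|+\lambda\kappa+T\le6T.
\end{equation}
Put $y_0(p)=p$, and associate three words with each tuple.
\begin{enumerate}
\item The first word starts with $a_0$. Then, for $j=1,\dots,\lambda$, it lists
\[
(x_j(p_g))_{g\in[\lambda]},\qquad a_j,\qquad(s_j(p_g))_{g\in[\lambda]}.
\]
\item The second word lists, for $e=2\lambda,2\lambda-1,\dots,1$,
\[
(y_{e-g}(p_g))_{g\in[\lambda]},\qquad-a_e,\qquad(-s_{e-g}(p_g))_{g\in[\lambda]}.
\]
Undefined entries are omitted, and negation is taken in the integers.
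\item The third word starts with $\hat a_0$. Then, for $g=1,\dots,\lambda$, it lists
\[
\zeta_g,\qquad z_{g,0},\dots,z_{g,\Delta-1},\qquad\hat a_g,\qquad p_g.
\]
\end{enumerate}
Order integer entries as usual and the other alphabets arbitrarily. The three coordinates of a tuple are the lexicographic ranks of its three words, with equal words receiving equal ranks. The words together determine the tuple, so this embeds $\X_0$ in $\mathbb Z^3$. Prescribing a prefix of a word confines the corresponding coordinate to an interval.

\paragraph{Construction of the boxes.}
Fix a phase $(g,i)$ and a level $j\in[\lambda]$. Adding $wt^j(1+t)^g$ to an address leaves $\hat a_0,\dots,\hat a_{g-1}$ unchanged and adds $(-1)^jw$ to $\hat a_g$. Define the \emph{partner} of $a$ as
\[
a'=a+wt^j(1+t)^g,
\]
where $w\in\{0,\dots,N-1\}$ is chosen so that $\hat a'_g$ is $\hat a_g$ with the bits of values $2^i$ and $2^\Delta$ flipped. The map $a\mapsto a'$ is an involution, and $w=N/2\pm2^i\in[N/4,3N/4]$.

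Call $a$ an \emph{anchor} if $a_j<N/4$ and $a_{j+g}\ge3N/4$. Exactly $1/16$ of the addresses are anchors. For an anchor we have, as integers,
\begin{equation}\label{eq:wrap}
a'_j=a_j+w,\qquad a'_{j+g}=a_{j+g}+w-N.
\end{equation}

\begin{lemma}\label{lem:box}
Let $a$ be an anchor with partner $a'$. Let $K,K'$ be nonempty pieces of the same type in one block of level $j$, possibly equal. Prescribe $p_{g'}$ for all $g'\ne g$, the values $\zeta_1,\dots,\zeta_g$, and the bits of $z$ up to and including $z_{g,i}$. Then some box contains exactly those points of $\X_0$ that have the prescribed values and either have address $a$ and $p_g\in K$, or have address $a'$ and $p_g\in K'$.
\end{lemma}
\begin{proof}
The desired points share three prefixes: the first word before the entry $a_j$, the second word before the entry $-a_{j+g}$, and the third word through $z_{g,i}$. Let $Z$ be the set of all points with these prefixes. It is cut out by a box. Consider any point of $Z$.

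By the third prefix, it has the prescribed values of $\zeta$ and $z$, and the prescribed $p_{g'}$ for $g'<g$. For $g'>g$, put $j'=j+g-g'<j$. If $j'\le0$, the second prefix contains $y_0(p_{g'})=p_{g'}$. If $j'\ge1$, the first two prefixes contain the values at $p_{g'}$ of
\[
x_1,\dots,x_j,\qquad y_{j'},\dots,y_\lambda,\qquad s_1,\dots,s_{j-1},\qquad s_{j'+1},\dots,s_\lambda.
\]
These determine its pieces of levels $j-1$ and $j$. By (P2), $p_{g'}$ has the prescribed value.

Let $a''$ be the address of the point. The three prefixes show that $a''-a$ is divisible by $t^j$, has degree at most $j+g$, and is divisible by $(1+t)^g$. The polynomials $t^j$ and $(1+t)^g$ are monic and generate the unit ideal. Hence $a''=a+w''t^j(1+t)^g$ for a constant $w''$. Finally, $p_g$ lies in a piece of the same type and block as $K$, and this piece is identified by $s=s_j(p_g)$.

On $Z$, a lexicographically larger pair $(a''_j,s)$ gives a larger first coordinate. Likewise, a larger pair $(-a''_{j+g},-s)$ gives a larger second coordinate. Let $\sigma,\sigma'$ be the values of $s_j$ on $K,K'$. We can therefore shrink the box so as to impose exactly the lexicographic conditions
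\begin{align*}
(a_j,\sigma)&\le(a''_j,s)\le(a'_j,\sigma'),\\
(-a_{j+g},-\sigma)&\le(-a''_{j+g},-s)\le(-a'_{j+g},-\sigma').
\end{align*}
By~\eqref{eq:wrap}, the first line forces $w''\in\{0,\dots,w\}$ and the second forces $w''\in\{w,\dots,N\}$, modulo $N$. So $a''\in\{a,a'\}$. For $a''=a$ the conditions say $s=\sigma$, and for $a''=a'$ they say $s=\sigma'$.
\end{proof}

\paragraph{The request sequence.}
Draw $z^*\in\{0,1\}^T$ and a vector $\delta_{g,i}\in\Gamma$ for each phase, all uniformly and independently. Put
\[
f_g(a)=\sum_{i=0}^{\Delta-1}\mathrm{bit}_i(\hat a_g)\,\delta_{g,i},
\]
where $\mathrm{bit}_i$ is the bit of value $2^i$. Call a point \emph{$g$-consistent} if $\zeta_g=\ell(p_g)+f_g(a)$. A point is \emph{live} in phase $(g,i)$ if it is $g'$-consistent for all $g'<g$ and its $z$ agrees with $z^*$ up to and including position $(g,i)$.

In this phase, the \emph{context} of a point is $\omega=((p_{g'})_{g'\ne g},\zeta_g)$. For a live point, the address and the context determine $\zeta_1,\dots,\zeta_{g-1}$. These values are the same for an address and its partner, because the two share $\hat a_1,\dots,\hat a_{g-1}$. So Lemma~\ref{lem:box} gives a box $R(a,\omega,K,K')$ that contains exactly the live points of context $\omega$ with address $a$ and $p_g\in K$, or with address $a'$ and $p_g\in K'$.

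Phase $(g,i)$ has $\kappa$ steps. A type $(h,b)$ is \emph{active} in step $r$ if $h$ is supported on the first $r$ coordinates and $\langle h,\delta_{g,i}\rangle=1$. Step $r$ presents $R(a,\omega,K,K')$ for every level $j$, every anchor $a$, every context $\omega$, and all pieces $K,K'$ of a common active type in a common block of level $j$.

We fix in advance one box for each subset of $\X_0$ that a box cuts out, and an order on these boxes to be used within each step. Thus step $r$ depends only on the earlier vectors $\delta$, on $z^*$ through position $(g,i)$, and on the first $r$ bits of $\delta_{g,i}$.

\begin{lemma}\label{lem:opt}
All presented boxes can be hit by $k=N^{2\lambda+1}|Y|^\lambda$ points.
\end{lemma}
\begin{proof}
Take the $k$ points that have $z=z^*$ and are $g$-consistent for every $g$. They are live in all phases. Consider a box $R(a,\omega,K,K')$ of phase $(g,i)$, with pieces of type $\theta=(h,b)$. The labels $\zeta_g+f_g(a)$ and $\zeta_g+f_g(a')$ differ by $\delta_{g,i}$. Since $\langle h,\delta_{g,i}\rangle=1$, one of them lies in $A_\theta$. By (P1), the corresponding piece has an element $p_g$ with that label. Completing it with $z=z^*$ and consistent values of the other $\zeta_{g'}$ gives one of our points in the box.
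\end{proof}

\begin{lemma}\label{lem:phase}
Fix a deterministic algorithm and a phase $(g,i)$. Let $L$ be the number of selected live points at the end of the phase. Then $\E L\ge\kappa k/256$.
\end{lemma}
\begin{proof}
Write $\delta=\delta_{g,i}$ and $m=\E L/k$. For $0\le r\le\kappa$, let $H_r(a,\omega)\subseteq Y$ consist of the entries $p_g$ of the live points with address $a$ and context $\omega$ that have been selected by the end of step $r$. Here $r=0$ is the start of the phase. These sets grow with $r$, and $\sum_{a,\omega}|H_\kappa(a,\omega)|\le L$.

Independently of the input, choose a level $j$, a bin $D$ of that level, a context $\omega$ and an address $a$, all uniformly. There are $kq/|Y|$ pairs $(a,\omega)$, and the bins of a level partition $Y$ into sets of size $q^2$. Hence $\E\,\mu(H_\kappa(a,\omega),D)\le m$. By Lemma~\ref{lem:gadget}, for each $r$ the block of $D$ is bad for $H_r(a,\omega)$ with probability at most $2^{-9}$.

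From now on, let $a$ instead be a uniform \emph{anchor} for level $j$, and let $a'$ be its partner. Both $(j,D,\omega,a)$ and $(j,D,\omega,a')$ have density at most $16$ with respect to the previous distribution. Put $H_r=H_r(a,\omega)$, $H'_r=H_r(a',\omega)$ and $M=\mu(H_\kappa,D)+\mu(H'_\kappa,D)$. Then
\begin{equation}\label{eq:test}
\E M\le32m,\qquad\Pr[\text{the block of $D$ is bad for $H_r$ or for $H'_r$}]\le32\cdot2^{-9}.
\end{equation}
Let $V_r\subseteq\Gamma$ be the linear span of $\Lambda(H_r,D)\cup\Lambda(H'_r,D)$, so that $V_{r-1}\subseteq V_r$. Let $\pi_r$ be the projection to the first $r$ coordinates. Say that step $r$ \emph{fails} if $\pi_r\delta\notin\pi_rV_r$.

\smallskip
\emph{Bounding the probability of failure.} If step $r$ fails, some $h$ supported on the first $r$ coordinates is orthogonal to $V_r$ and has $\langle h,\delta\rangle=1$. The type $\theta=(h,1)$ is then active, and $A_\theta\cap V_r=\emptyset$. If also $M\le\kappa$, then $D$ is $\theta$-sparse for both $H_r$ and $H'_r$.

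Now condition on the input, on $j,\omega,a$, and on the block of $D$. Suppose that this block is bad for neither $H_r$ nor $H'_r$. For each active $\theta$, fewer than $B/(2^{10}q)$ of its bins are $\theta$-sparse for both sets. Otherwise the block would have pieces $K,K'$ of type $\theta$ with $K\cap H_r=K'\cap H'_r=\emptyset$, and the presented box $R(a,\omega,K,K')$ would be unhit. There are at most $2q$ active types, and $D$ is uniform in its block. So, with conditional probability at least $1-2^{-9}$, there is no active $\theta$ such that $D$ is $\theta$-sparse for both sets. Together with~\eqref{eq:test} and Markov's inequality, this gives
\begin{equation}\label{eq:fail}
\Pr[\text{step $r$ fails}]\le\frac{32m}{\kappa}+33\cdot2^{-9}\le\frac{32m}{\kappa}+\frac18.
\end{equation}

\emph{Growth of the rank.} Let $\nu_r=\dim\pi_rV_r$. This sequence is nondecreasing, and $\nu_0=0$. Let $G_r$ be the event that
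\[
\dim\pi_rV_{r-1}>\nu_{r-1}\qquad\text{or}\qquad\pi_r\delta\notin\pi_rV_{r-1}.
\]
If the first alternative does not hold, the projection $\pi_rV_{r-1}\to\pi_{r-1}V_{r-1}$ is injective. Then at most one of the two extensions of $\pi_{r-1}\delta$ lies in $\pi_rV_{r-1}$. The $r$th bit of $\delta$ is uniform and independent of $(V_{r-1},\pi_{r-1}\delta)$. Hence $\Pr[G_r]\ge1/2$.

If $G_r$ occurs and step $r$ does not fail, then $\nu_r>\nu_{r-1}$. Summing over $r$ and using~\eqref{eq:fail}, we obtain $\E\nu_\kappa\ge3\kappa/8-32m$. On the other hand, \eqref{eq:list} gives $\nu_\kappa\le2M$, so $\E\nu_\kappa\le64m$. Therefore $m\ge\kappa/256$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every sufficiently small $\eps>0$ and every integer $n\ge1/\eps$, there is a set of $n$ points in $\IR^3$ on which every randomized algorithm for online $\eps$-net of boxes has competitive ratio $\Omega(\log\frac1\eps\log\log\frac1\eps)$.
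\end{theorem}
\begin{proof}
Recall that $\lambda=2^{6\kappa+22}$. Take the largest $\kappa$ with $6\lambda^3\le\log\frac1\eps$, so that $\kappa=\Theta(\log\log\frac1\eps)$. Put $\Delta=\lfloor\frac1{6\lambda}\log\frac1\eps\rfloor\ge\lambda^2$. Then $T\ge\frac1{12}\log\frac1\eps$, and $n_0=|\X_0|\le1/\eps$ by~\eqref{eq:size}.

Replace each point of $\X_0$ by a cluster of $\lfloor n/n_0\rfloor$ or $\lceil n/n_0\rceil$ points within distance $1/4$ of it, using $n$ points in all. Take the boxes to have integer corners, and enlarge them by $1/4$ on each side. Each box then contains exactly the clusters of its original points. There are at least two of these, and $2\lfloor n/n_0\rfloor\ge n/n_0\ge\eps n$, so every box is heavy. An algorithm on the clusters yields an algorithm on $\X_0$ of no greater cost, and $\OPT\le k$ by Lemma~\ref{lem:opt}.

The live sets are nested, and each phase prescribes a fresh random bit of $z$. By Lemmas~\ref{lem:half} and~\ref{lem:phase}, every deterministic algorithm has expected cost at least $T\kappa k/512$. Yao's principle gives a competitive ratio of at least $T\kappa/512$.
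\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following. Its second statement is the case $\eps=1/n$.

\begin{corollary}
Fix $C\ge1$. For sufficiently small $\eps$ and $1/\eps\le n\le\eps^{-C}$, the optimal randomized competitive ratio for online $\eps$-net of boxes in $\IR^3$ is $\Theta(\log\frac1\eps\log\log\frac1\eps)$. For online hitting set of boxes in $\IR^3$ it is $\Theta(\log n\log\log n)$.
\end{corollary}

\section{Online $\eps$-net for Point Sets of Arbitrary Size}

We now seek bounds that depend on $\eps$ alone. We describe an algorithm for $\IR^3$, which also covers the plane.

\paragraph{Online algorithm \textsc{Algo-Octant}.}
On a request $R$, do nothing if $J(R)$ has occurred before. Otherwise, for each of the eight cells $C$ of $R$, select a set that hits all octants containing at least $\eps n/8$ points of $\X\cap C$, as given by Lemma~\ref{lem:oct}(b).

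\paragraph{Correctness.}
Some cell of $R$ holds at least $\eps n/8$ points of $R$, and $R$ coincides with an octant in that cell. So $R$ is hit.

\begin{lemma}\label{lem:octalg}
\textsc{Algo-Octant} selects $O(\OPT/\eps)$ points.
\end{lemma}
\begin{proof}
The first occurrence of $J=J(R)$ costs $O(|\X\cap J|/(\eps n))$. Charge this to a point $p\in R$ of an optimal solution. A dyadic box containing $p$ is determined by the depths $i_1,i_2,i_3\ge0$ of its sides. As the ranks are distinct, it contains at most $2n\cdot2^{-\max(i_1,i_2,i_3)}$ points. So the total charge to $p$ is $O(\frac1\eps\sum_{i\ge0}(i+1)^22^{-i})=O(\frac1\eps)$.
\end{proof}

For the lower bounds, call a box of the form $\prod_{l=1}^d[0,b_l]$ a \emph{corner box}. The next lemma turns an offline lower bound for corner boxes into an online instance with $\OPT=1$.

\begin{lemma}\label{lem:core}
Let $d\ge2$ and $m\ge1$ be integers. Suppose that $P\subset(0,\infty)^d$ is a finite set of at least $2^m$ points, and that every $2\eps$-net of $P$ for corner boxes has at least $m$ points. Then, on some point set in $\IR^d$, every randomized algorithm for online $\eps$-net of boxes has competitive ratio at least $m/4$.
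\end{lemma}
\begin{proof}
Let $\X$ consist of $P$ and the points $c_i=(-i,\,i-2^m-1,\,0,\dots,0)$ for $i\in[2^m]$. Given an interval $I=\{i_1,\dots,i_2\}\subseteq[2^m]$, \emph{extend} a corner box to $I$ by moving its first two lower endpoints to $-i_2$ and $i_1-2^m-1$. This adds exactly the points $c_i$ with $i\in I$. A corner box that is $2\eps$-heavy for $P$ becomes $\eps$-heavy for $\X$, because $|\X|\le2|P|$.

Let $I_0=[2^m]$. In phase $\tau=1,\dots,m$, let $I_\tau$ be the lower or upper half of $I_{\tau-1}$ with equal probability. Present the extensions to $I_\tau$ of all $2\eps$-heavy corner boxes, one for each subset of $P$ that they cut out. The single point indexed by $I_m$ hits everything, so $\OPT=1$.

Fix a deterministic algorithm. If it selects at least $m$ points of $P$ with probability at least $1/2$, its expected cost is at least $m/2$. Otherwise, call $c_i$ live in phase $\tau$ if $i\in I_\tau$. Whenever the algorithm holds fewer than $m$ points of $P$ at the end of a phase, it must hold a live point. So $\E L_\tau\ge1/2$ for every $\tau$, and Lemma~\ref{lem:half} gives expected cost at least $m/4$.
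\end{proof}

\begin{theorem}\label{thm:alln}
Fix $d\ge2$ and let $\eps\to0$. Over all finite point sets in $\IR^d$, the optimal competitive ratio for online $\eps$-net of boxes is $\Theta(\frac1\eps)$ if $d\le3$, and $\Theta(\frac1\eps\log\frac1\eps)$ if $d\ge4$. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms.
\end{theorem}
\begin{proof}
For $d\le3$ the upper bound is Lemma~\ref{lem:octalg}. For $d\ge4$, select an entire $\eps$-net at the first request. Boxes have VC-dimension $2d$, so $O(\frac1\eps\log\frac1\eps)$ points suffice~\cite{HW}.

It is enough to prove the lower bounds for $d=2$ and $d=4$. For $d=2$, put $m=\lfloor1/(2\eps)\rfloor$. Let $P$ consist of $m$ tiny clusters of $2^m$ points each, placed at $(i,m+1-i)$ for $i\in[m]$. Each cluster is cut out by a $2\eps$-heavy corner box, so Lemma~\ref{lem:core} applies.

For $d=4$, Pach and Tardos~\cite[Theorem~2 and its proof]{PT} construct arbitrarily large sets $P\subset(0,\infty)^4$ for which every $2\eps$-net for corner boxes has $\Omega(\frac1\eps\log\frac1\eps)$ points. Apply Lemma~\ref{lem:core} again.
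\end{proof}

\begin{remark}
Both algorithms can also be kept within a constant factor of the worst-case benchmark used in~\cite{BDS}. Compute an offline $\eps$-net $S$ of size $O(\frac1\eps\log\log\frac1\eps)$ by~\cite{AES}. When the algorithm is about to exceed $|S|$ points, select $S$ instead and stop. This at most doubles its cost and never uses more than $2|S|$ points.
\end{remark}

\section{Conclusion}

We determined the competitive ratio of online $\eps$-net for boxes as a function of $\eps$ in every fixed dimension $d\ge2$. We also determined the randomized ratio in $\IR^3$ for polynomially many points. Several cases with polynomially many points are not settled here. For rectangles, Theorem~\ref{thm:upper} applies, but the construction of Theorem~\ref{thm:lower} needs the third coordinate. For $d\ge4$, the lower bound applies, but Lemma~\ref{lem:oct} fails. We also do not know whether a deterministic algorithm can achieve $O(\log n\log\log n)$ in $\IR^3$.

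\end{document}
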